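# A Short Proof of the Limit Theorem for Maxiance-Regularized Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin, Laeven and Lam introduced *dual* distributionally robust optimization (DRO), a model that regularizes the empirical loss by its maxiance, or Gini mean difference. Their main theorem gives the limit distribution of the dual DRO optimal value for an arbitrary set of true minimizers. We prove this theorem in full by three short arguments: a one-variable convexity estimate, a rounding of the loss to finitely many functions, and a monotone sandwich. The proof uses no ambiguity set, minimax theorem, measurable selection, tightness estimate or functional delta method. Its probabilistic inputs are the scalar law of large numbers and the basic properties of weak convergence. It also covers non-convex losses, less smooth divergences and data-dependent penalties.

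## 1 Introduction

A basic task in data-driven optimization is to estimate

$$v^*=\min_{\mathbf x\in\mathcal X}\mu(\mathbf x),\qquad \mu(\mathbf x)=\mathbb E_{\mathbb P_0}[l(\mathbf x,\boldsymbol\xi)],\tag{1}$$

from an i.i.d. sample of the unknown distribution $\mathbb P_0$. Sample average approximation (SAA) substitutes the empirical distribution $\hat{\mathbb P}_n$ for $\mathbb P_0$. DRO with a $\phi$-divergence also perturbs the empirical probabilities, which to first order penalizes the variance [Gotoh et al., 2018, Duchi et al., 2021].

Jin, Laeven and Lam [n.d.], henceforth JLL, perturb the outcomes instead. The resulting dual DRO model penalizes the maxiance, which reacts less to outliers. Their main theorem (JLL, Theorem 6) states that the estimation error, multiplied by $\sqrt n$, converges in distribution to the minimum of a shifted Gaussian process over the solution set $\mathcal X^*$ of (1).

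Their proof works with measures. It writes the objective as a worst case over a set with $2^n$ constraints and exchanges minimum and maximum. It then selects reweighted empirical measures measurably, proves tightness, and applies a functional delta theorem along subsequences. Six technical lemmas support these steps.

We work with the objective functions. If $F_n$ is the empirical objective and $Z_n=\sqrt n(F_n-\mu)$, then for every $0\le t\le\sqrt n$,

$$\min_{\mathcal X}\{t(\mu-v^*)+Z_n\}\ \le\ \sqrt n\Big(\min_{\mathcal X}F_n-v^*\Big)\ \le\ \min_{\mathcal X^*}Z_n.\tag{2}$$

For fixed $t$, both bounds are fixed continuous functions of $Z_n$, and they meet as $t\to\infty$. So only the limit of $Z_n$ is needed, and it can be found by elementary means.

The paper makes the following contributions.

- We give a short, self-contained proof of both limits in JLL's main theorem (Theorem 3 below). No result of JLL is used.
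- The proof needs fewer assumptions. Neither the loss nor the feasible set has to be convex, and an integrable envelope suffices. A second-order expansion of $\phi$ replaces four continuous derivatives. The penalty may depend on the data.
- One intermediate estimate (Theorem 1) gives JLL's pointwise and uniform mean-maxiance expansions together. It also yields a short proof of their primal-dual expansion (Theorem 2).

We close with the related literature. The model and the limit formulas are due to JLL, whose argument adapts Duchi et al. [2021]. The closed form of the dual DRO functional, which we rederive, goes back to Ben-Tal et al. [1991].

The plan of finding the limit of the objective first and minimizing afterwards is that of Shapiro [1991] for SAA. The closest general result is Theorem 3.1 of Blanchet and Shapiro [2023], which carries this plan to DRO with Lipschitz losses. It takes a uniform expansion and uniform convergence of the regularizer as hypotheses, and concludes by the delta method. Delta-method results for infima of bounded functions appear in Cárcamo et al. [2020], Westerhout et al. [2024] and Nguyen et al. [2026, Theorem 4.4]. Combining such a result with JLL's Theorem 5 and Lemma EC.1.8 would already shorten their proof. Section 4 compares our proof with that route as well.

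The devices we use are classical, and the contribution is to show that they suffice. The rescaling in Proposition 1 also appears in the proof of Proposition 4.1 of Blanchet and Shapiro [2023]. Rounding is the usual way to prove the Banach-space law of large numbers of Mourier [1953]. The lower bound in (2) is a penalty approximation [Fiacco and McCormick, 1968], and the iterated limit follows the pattern of Billingsley [1999, Theorem 3.2].

Section 2 defines the model, Section 3 expands it, and Section 4 states the main theorem. Section 5 concludes. The whole proof of the main theorem is in Appendix EC.1.

## 2 Preliminaries

### 2.1 $\phi$-Divergence

The following condition is in force throughout.

**Assumption 1.** The function $\phi:[0,\infty)\to[0,\infty]$ is convex, $\phi(1)=0$, and for some $c\in(0,\infty)$,

$$\phi(1+u)=\frac{u^2}{4c}+o(u^2)\qquad(u\to0).$$

Any divergence function that is twice differentiable at $1$ with $\phi''(1)>0$ satisfies this condition, with

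$$c=\frac1{2\phi''(1)}.$$

For non-negative vectors, let $I_\phi(\mathbf v,\mathbf w)=\sum_i w_i\phi(v_i/w_i)$. A term with $w_i=0$ is read as $0$ if $v_i=0$, and as $+\infty$ otherwise. The concave conjugate of $-\phi$, written $(-\phi)_*$ by JLL, is

$$g(s)=\inf_{t\ge0}\{st+\phi(t)\},\qquad s\ge0.$$

**Proposition 1.** *As $s\downarrow0$, we have $g(s)=s-cs^2+o(s^2)$.*

Clearly $g$ is non-decreasing and $0\le g(s)\le s$. Proposition 1 therefore implies that $g(s)>0$ for all $s>0$.

### 2.2 Maxiance and Dual DRO Risk Measures

Let $X^{(1)},X^{(2)}$ be independent copies of an integrable loss $X\ge0$. Its second dual moment and its maxiance [Eeckhoudt and Laeven, 2021] are

$$\mathrm{dm}_2(X)=\mathbb E[\min\{X^{(1)},X^{(2)}\}],\qquad \overline{\mathrm m}_2(X)=\mathbb E[X]-\mathrm{dm}_2(X).$$

Suppose $X$ has outcomes $0\le a_1\le\dots\le a_m$ with probabilities $p_1,\dots,p_m$. Put $a_0=0$, $\Delta a_i=a_i-a_{i-1}$ and $\overline F_i=\sum_{j\ge i}p_j$. For $\delta>0$, JLL's dual DRO risk measure and its normalized version are

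$$\rho^\phi_{\delta,\mathbf p}(X)=\inf_{\Delta\mathbf y\in\mathbb R^m_+}\Big\{\sum_{i=1}^m\overline F_i\,\Delta y_i+\frac1\delta I_\phi(\Delta\mathbf y,\Delta\mathbf a)\Big\},\qquad \mathcal R^\phi_{\delta,\mathbf p}(X)=\frac{\delta}{g(\delta)}\,\rho^\phi_{\delta,\mathbf p}(X).\tag{3}$$

**Further Notation.** A subscript on $\mathbb E$, $\mathrm{dm}_2$ or $\overline{\mathrm m}_2$ names the underlying distribution. For compact $\mathcal X\subset\mathbb R^d$, $C(\mathcal X)$ is the separable Banach space of continuous functions with the supremum norm $\|\cdot\|$. The arrow $\rightsquigarrow$ denotes weak convergence, and $o_p(1)$ is a term whose norm tends to zero in probability.

## 3 Asymptotic Equivalence of Dual DRO and Mean-Maxiance

The error in the mean-maxiance approximation is controlled by the mean alone.

**Theorem 1.** *As $\delta\downarrow0$,*

$$\begin{aligned}\rho^\phi_{\delta,\mathbf p}(X)&=\mathbb E_{\mathbf p}[X]-c\delta\,\mathrm{dm}_{2,\mathbf p}(X)+o(\delta)\,\mathbb E_{\mathbf p}[X],\\ \mathcal R^\phi_{\delta,\mathbf p}(X)&=\mathbb E_{\mathbf p}[X]+c\delta\,\overline{\mathrm m}_{2,\mathbf p}(X)+o(\delta)\,\mathbb E_{\mathbf p}[X],\end{aligned}$$

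*where the $o(\delta)$ terms are uniform in $m$, $\mathbf p$ and $a_1,\dots,a_m$.*

For fixed $X$, these are JLL's Theorem 1 and Proposition 2. Applied to empirical losses, whose means are bounded by the sample mean of the envelope, they give JLL's Theorem 5.

Uniformity in $\mathbf p$ also lets us perturb probabilities and outcomes together. This recovers JLL's Theorem 2, which is not needed for the main theorem.

**Theorem 2.** *Let $\psi$ satisfy Assumption 1 with constant $c'$, and fix $X$ with all $p_i>0$. As $\delta_1,\delta_2\downarrow0$,*

$$\sup_{\mathbf q}\Big\{\rho^\phi_{\delta_1,\mathbf q}(X)-\frac{I_\psi(\mathbf q,\mathbf p)}{\delta_2}\Big\}=\mathbb E_{\mathbf p}[X]-c\delta_1\mathrm{dm}_{2,\mathbf p}(X)+c'\delta_2\mathrm{Var}_{\mathbf p}(X)+o(\delta_1+\delta_2),\tag{4}$$

*where $\mathbf q$ ranges over probability vectors on the outcomes of $X$.*

## 4 First-Order Asymptotics of Dual DRO Estimators

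Let $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ be i.i.d. with law $\mathbb P_0$ on $\mathbb R^k$. Write

$$L(\boldsymbol\xi)=l(\cdot,\boldsymbol\xi),\qquad \mu_n=\frac1n\sum_{i=1}^nL(\boldsymbol\xi_i),\qquad G_n=\sqrt n(\mu_n-\mu).$$

We abbreviate $\mathrm{dm}_{2,\mathbb Q}(l(\mathbf x,\boldsymbol\xi))$ to $\mathrm{dm}_{2,\mathbb Q}(\mathbf x)$, and likewise for the maxiance.

**Assumption 2.**

1. The set $\mathcal X\subset\mathbb R^d$ is non-empty and compact. The loss $l\ge0$ is continuous in $\mathbf x$ and measurable in $\boldsymbol\xi$.
2. $\mathbb E_{\mathbb P_0}\|L\|<\infty$.
3. The class $\mathcal H=\{l(\mathbf x,\cdot):\mathbf x\in\mathcal X\}$ is $\mathbb P_0$-Donsker. That is, $G_n\rightsquigarrow G$ in $\ell^\infty(\mathcal X)$, where $G$ is a tight centered Gaussian process with covariance $\mathrm{Cov}(l(\mathbf x_1,\boldsymbol\xi),l(\mathbf x_2,\boldsymbol\xi))$.

Part 1 belongs to JLL's standing assumptions (their Section 4 and footnote 5). Their Theorem 6 assumes part 3 and a square integrable envelope, which implies part 2.

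All our functions lie in $C(\mathcal X)$. For $\mu$ and $\mathrm{dm}_{2,\mathbb P_0}$ this follows from dominated convergence. In particular, $\mathcal X^*=\operatorname{argmin}_{\mathcal X}\mu$ is non-empty and compact. The map $L$ is Borel, since $C(\mathcal X)$ is separable and each $\|L-f\|$ is a countable supremum of measurable functions. Finally, $C(\mathcal X)$ is closed in $\ell^\infty(\mathcal X)$ and contains every $G_n$. By the portmanteau theorem, $G\in C(\mathcal X)$ almost surely and $G_n\rightsquigarrow G$ in $C(\mathcal X)$.

**Proposition 2.** *Under parts 1 and 2 of Assumption 2, $\|\mathrm{dm}_{2,\hat{\mathbb P}_n}-\mathrm{dm}_{2,\mathbb P_0}\|\to0$ almost surely.*

The main theorem follows. JLL's Theorem 6 is the case $\delta_n=\sqrt{r/n}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $\delta_n>0$ be random variables, possibly data-dependent, with $\sqrt n\,\delta_n\to\sqrt r$ in probability for a constant $r\ge0$. Then, jointly,*

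$$\sqrt n\Big(\min_{\mathbf x\in\mathcal X}\rho^\phi_{\delta_n,\hat{\mathbb P}_n}(l(\mathbf x,\boldsymbol\xi))-v^*\Big)\rightsquigarrow\min_{\mathbf x\in\mathcal X^*}\big\{G(\mathbf x)-c\sqrt r\,\mathrm{dm}_{2,\mathbb P_0}(\mathbf x)\big\},$$

$$\sqrt n\Big(\min_{\mathbf x\in\mathcal X}\mathcal R^\phi_{\delta_n,\hat{\mathbb P}_n}(l(\mathbf x,\boldsymbol\xi))-v^*\Big)\rightsquigarrow\min_{\mathbf x\in\mathcal X^*}\big\{G(\mathbf x)+c\sqrt r\,\overline{\mathrm m}_{2,\mathbb P_0}(\mathbf x)\big\}.$$

Suppose that $\mathcal X^*=\{\mathbf x^*\}$ and $\sigma^2=\mathrm{Var}_{\mathbb P_0}(l(\mathbf x^*,\boldsymbol\xi))>0$. Both limits are then normal. The first optimal value is a lower bound on $v^*$, and the second an upper bound, with respective limiting probabilities

$$\Phi\big(c\sqrt r\,\mathrm{dm}_{2,\mathbb P_0}(\mathbf x^*)/\sigma\big)\qquad\text{and}\qquad\Phi\big(c\sqrt r\,\overline{\mathrm m}_{2,\mathbb P_0}(\mathbf x^*)/\sigma\big),$$

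where $\Phi$ is the standard normal distribution function. Since $\delta_n$ may be estimated from the data, this also gives the coverage guarantees of JLL's Theorem 7 for $\sigma>0$.

Table 1 lists what each proof requires. Its middle column is the shortest route we can assemble from earlier results, as described in the introduction.

*Table 1: Ingredients of three proofs of the main theorem. Numbered results are those of JLL.*

| Step | JLL | JLL combined with Shapiro [1991] | This paper |
|---|---|---|---|
| Expand the objective | Implicit function theorem and third-order Taylor remainder (Proposition 1, Theorem 5) | As in JLL | Maximize one concave function of one variable |
| Limit of the regularizer | U-statistic limit theorem, asymptotic equicontinuity, Glivenko–Cantelli preservation (Lemmas EC.1.7–8) | As in JLL | Round, then use the scalar law of large numbers |
| Pass to the minimum | Robust representation, minimax theorem, weight bounds, tightness and measurable selection (Lemmas EC.1.3–6), Prohorov's theorem, delta theorem | Hadamard directional differentiability of the minimum, delta theorem | Inequality (2) |

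## 5 Conclusion

The limit theorem for dual DRO can be proved without its worst-case distributions. The divergence enters through one scalar expansion, the regularizer needs only a law of large numbers, and monotonicity handles the minimization. Since minimum and maximum are never exchanged, the theorem also holds for non-convex problems.

# Appendix

## EC.1 Proofs

**Proof of Proposition 1.** Substituting $t=1-sv$ in the definition of $g$ gives

$$\frac{s-g(s)}{s^2}=\sup_{v\le1/s}k_s(v),\qquad k_s(v)=v-\frac{\phi(1-sv)}{s^2}.$$

The function $k_s$ is concave, vanishes at $0$, and is negative for $v<0$. By Assumption 1, it converges uniformly on $[0,5c]$ to $v-v^2/(4c)$. This limit has maximum $c$, at $v=2c$, and is negative at $5c$. For small $s$ we thus have $k_s(5c)<0$, and by concavity $k_s$ stays negative beyond $5c$. The supremum may therefore be taken over $[0,5c]$, and it tends to $c$. □

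**Proof of Theorem 1.** The infimum in (3) separates over $i$. A coordinate with $\Delta a_i=0$ contributes zero. In the others, substitute $\Delta y_i=t\,\Delta a_i$. This gives

$$\rho^\phi_{\delta,\mathbf p}(X)=\sum_i\frac{g(\delta\overline F_i)}{\delta}\Delta a_i,\qquad \mathcal R^\phi_{\delta,\mathbf p}(X)=\sum_i\frac{g(\delta\overline F_i)}{g(\delta)}\Delta a_i.\tag{EC.1}$$

By Proposition 1, uniformly in $u\in[0,1]$,

$$\frac{g(\delta u)}\delta=u\big(1-c\delta u+o(\delta)\big),\qquad \frac{g(\delta u)}{g(\delta)}=u\big(1+c\delta(1-u)+o(\delta)\big).$$

The second formula is the first divided by its value at $u=1$. Insert both in (EC.1). The claim follows because

$$\sum_i\overline F_i\Delta a_i=\int_0^\infty\mathbb P(X>t)\,dt=\mathbb E_{\mathbf p}[X],\qquad\sum_i\overline F_i^{\,2}\Delta a_i=\int_0^\infty\mathbb P(X>t)^2\,dt=\mathrm{dm}_{2,\mathbf p}(X).\qquad\square$$

**Proof of Proposition 2.** Let $f_1=0,f_2,f_3,\dots$ be dense in $C(\mathcal X)$, and put $e_N=\min_{j\le N}\|L-f_j\|$. Since $\|L\|\ge e_N\downarrow0$, we have $\mathbb E_{\mathbb P_0}[e_N]\to0$.

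Fix $N$. Let $A_j$ be the set of $\boldsymbol\xi$ for which $j$ is the first index attaining this minimum, and round $L$ to $f_j$ on $A_j$. As $|\min\{a,b\}-\min\{a',b'\}|\le|a-a'|+|b-b'|$, both $\mathbb Q=\hat{\mathbb P}_n$ and $\mathbb Q=\mathbb P_0$ satisfy

$$\Big\|\mathrm{dm}_{2,\mathbb Q}-\sum_{i,j\le N}\mathbb Q(A_i)\,\mathbb Q(A_j)\min\{f_i,f_j\}\Big\|\le2\,\mathbb E_{\mathbb Q}[e_N].$$

By the scalar strong law, $\hat{\mathbb P}_n(A_j)\to\mathbb P_0(A_j)$ for each $j\le N$, and $\mathbb E_{\hat{\mathbb P}_n}[e_N]\to\mathbb E_{\mathbb P_0}[e_N]$, almost surely. Hence

$$\limsup_n\|\mathrm{dm}_{2,\hat{\mathbb P}_n}-\mathrm{dm}_{2,\mathbb P_0}\|\le4\,\mathbb E_{\mathbb P_0}[e_N]\quad\text{almost surely}.$$

Let $N\to\infty$. □

**Proof of Theorem 3.** Let $F_n(\mathbf x)$ be either of the two objectives. Put $B=-\mathrm{dm}_{2,\mathbb P_0}$ for the first and $B=\mu-\mathrm{dm}_{2,\mathbb P_0}$ for the second.

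By (EC.1), $F_n$ is a linear combination, with measurable coefficients, of the pointwise order statistics of $L(\boldsymbol\xi_1),\dots,L(\boldsymbol\xi_n)$. These are formed by finitely many maxima and minima, so $F_n$ is a random element of $C(\mathcal X)$. In particular, its minimum is attained and measurable.

We have $\|\mu_n-\mu\|=\|G_n\|/\sqrt n=o_p(1)$. The remainder in Theorem 1, multiplied by $\sqrt n$, therefore has norm at most $\sqrt n\,o(\delta_n)\|\mu_n\|=o_p(1)$. Proposition 2 and Slutsky's lemma now give, in $C(\mathcal X)$,

$$Z_n:=\sqrt n(F_n-\mu)=G_n+c\sqrt r\,B+o_p(1)\ \rightsquigarrow\ Z:=G+c\sqrt r\,B.\tag{EC.2}$$

For $z\in C(\mathcal X)$ and $t\ge0$, define

$$\Psi_t(z)=\min_{\mathcal X}\{t(\mu-v^*)+z\},\qquad\Psi_\infty(z)=\min_{\mathcal X^*}z.$$

These maps are $1$-Lipschitz in $z$ and non-decreasing in $t$, with $\Psi_t\le\Psi_\infty$. The quantity of interest is $\sqrt n(\min F_n-v^*)=\Psi_{\sqrt n}(Z_n)$.

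Moreover, $\Psi_t(z)\uparrow\Psi_\infty(z)$. Indeed, let $b<\Psi_\infty(z)$. The compact set $\{z\le b\}$ is disjoint from $\mathcal X^*$, so $\mu-v^*$ is bounded away from zero on it. For large $t$, we thus have $t(\mu-v^*)+z\ge b$ on that set. Off that set, the same inequality holds for every $t\ge0$.

It follows that the continuous functions $h_t=\min\{1,\Psi_\infty-\Psi_t\}$ take values in $[0,1]$ and decrease pointwise to $0$. For each fixed $t$, (EC.2) gives

$$\limsup_n\mathbb E[h_{\sqrt n}(Z_n)]\le\lim_n\mathbb E[h_t(Z_n)]=\mathbb E[h_t(Z)].$$

The right-hand side tends to $0$ as $t\to\infty$, by dominated convergence. Hence

$$\sqrt n\Big(\min_{\mathcal X}F_n-v^*\Big)=\Psi_\infty(Z_n)+o_p(1)=\min_{\mathcal X^*}\{G_n+c\sqrt r\,B\}+o_p(1).$$

This holds for both objectives with the same $G_n$, so the continuous mapping theorem gives the joint limit. □

## EC.2 Details on the Primal-Dual Model

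**Proof of Theorem 2.** Write $q_i=p_i(1+u_i)$ and $w_i=a_i-\mathbb E_{\mathbf p}[X]$. Fix $\epsilon\in(0,c')$. Choose $\eta\in(0,1)$ so small that

$$\frac{u^2}{4(c'+\epsilon)}\le\psi(1+u)\le\frac{u^2}{4(c'-\epsilon)}\qquad(|u|\le\eta),$$

and that $|\mathrm{dm}_{2,\mathbf q}(X)-\mathrm{dm}_{2,\mathbf p}(X)|\le\epsilon$ on the set $U$ of probability vectors with $\max_i|u_i|\le\eta$.

By convexity, $I_\psi(\cdot,\mathbf p)$ is bounded away from zero off $U$. Also $0\le\rho^\phi_{\delta_1,\mathbf q}(X)\le a_m$. For small $\delta_2$, the objective in (4) is thus negative off $U$ and non-negative at $\mathbf p$, so the supremum may be restricted to $U$. By Theorem 1, it then lies within $c\epsilon\delta_1+o(\delta_1)$ of

$$\mathbb E_{\mathbf p}[X]-c\delta_1\mathrm{dm}_{2,\mathbf p}(X)+\sup_{\mathbf q\in U}\sum_ip_i\Big(u_iw_i-\frac{\psi(1+u_i)}{\delta_2}\Big).$$

For $b>0$ we have $uw-u^2/(4b)\le bw^2$, with equality at $u=2bw$. The last supremum is therefore at most $(c'+\epsilon)\delta_2\mathrm{Var}_{\mathbf p}(X)$. Since $\sum_ip_iw_i=0$, the choice $u_i=2(c'-\epsilon)\delta_2w_i$ defines a point of $U$ for small $\delta_2$. It shows that the supremum is at least $(c'-\epsilon)\delta_2\mathrm{Var}_{\mathbf p}(X)$. As $\epsilon$ was arbitrary, (4) follows. □

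## References

Aharon Ben-Tal, Adi Ben-Israel, and Marc Teboulle. Certainty equivalents and information measures: Duality and extremal principles. *Journal of Mathematical Analysis and Applications*, 157(1):211–236, 1991.

Patrick Billingsley. *Convergence of Probability Measures*. Wiley, second edition, 1999.

Jose Blanchet and Alexander Shapiro. Statistical limit theorems in distributionally robust optimization, 2023. arXiv:2303.14867.

Javier Cárcamo, Antonio Cuevas, and Luis-Alberto Rodríguez. Directional differentiability for supremum-type functionals: Statistical applications. *Bernoulli*, 26(3):2143–2175, 2020.

John C. Duchi, Peter W. Glynn, and Hongseok Namkoong. Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research*, 46(3):946–969, 2021.

Louis R. Eeckhoudt and Roger J. A. Laeven. Dual moments and risk attitudes. *Operations Research*, 70(3):1330–1341, 2021.

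Anthony V. Fiacco and Garth P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

Jun-Ya Gotoh, Michael Jong Kim, and Andrew E. B. Lim. Robust empirical optimization is almost the same as mean-variance optimization. *Operations Research Letters*, 46:448–452, 2018.

Guanyu Jin, Roger J. A. Laeven, and Henry Lam. A new distributionally robust optimization model based on maxiance regularization. Manuscript, n.d.

Edith Mourier. Éléments aléatoires dans un espace de Banach. *Annales de l'Institut Henri Poincaré*, 13(3):161–244, 1953.

Hien Duy Nguyen, Jacob Westerhout, and Xin Guo. On rates of convergence for sample average approximations without smoothness, 2026. arXiv:2604.25153.

Alexander Shapiro. Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30:169–186, 1991.

Jacob Westerhout, TrungTin Nguyen, Xin Guo, and Hien Duy Nguyen. On the asymptotic distribution of the minimum empirical risk. In *Proceedings of the 41st International Conference on Machine Learning*, 2024.
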